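\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\XX}{\mathsf{X}}
\newcommand{\Rsl}{R_{\mathrm{sl}}}

\begin{document}

\title{On the Cost of Removing the Server in D2D Caching with Uncoded Placement and Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study device-to-device (D2D) caching with uncoded placement and uniformly random demands, for a fixed number $N\ge2$ of files, a fixed cached fraction $\mu=1-q\in(0,1)$, and a growing number $K$ of users. The optimal average load exceeds that of the shared-link network by a term of order $1/K$, which is the cost of removing the server. Let
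\[
\Gamma_r=\frac{q}{\mu^2}\Big(1-q^N-Nq^N\sum_{j=1}^{r}\frac{\mu^j}{j}\Big).
\]
Up to an error $O(K^{-3/2})$, we prove that this cost is $\Gamma_1/K$ for one-shot delivery and $\Gamma_N/K$ for linear delivery. Hence, for every such $N$ and $\mu$, one-shot delivery is strictly suboptimal on average once $K$ is large. For arbitrary, possibly nonlinear, delivery, the coefficient $\Gamma_N$ remains optimal if $N\le3$ or $\mu\ge(N-2)/(N-1)$. In all other cases it is optimal within a factor of $1+4^{1-N}$.
\end{abstract}

\section{Introduction}
Many users of a wireless network ask for the same few files. If their devices store parts of these files in advance, they can later serve one another without a base station. This paper asks how much extra traffic it takes to do so.

A caching scheme first fills the memories of the users, before their demands are known (the \emph{placement phase}), and then answers the demands (the \emph{delivery phase}). Placement is \emph{uncoded} if the users store plain bits of the files. In the shared-link model of Maddah-Ali and Niesen (MAN)~\cite{man}, delivery is carried out by a server that holds the whole library. Under uncoded placement, the optimal load of this model is known for every number $N$ of files and $K$ of users~\cite{wtp,yma}.

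In the device-to-device (D2D) model of Ji, Caire and Molisch~\cite{jcm}, only the users transmit. For $N\ge K$, the worst-case load of their scheme is optimal under uncoded placement. Krishnan, Natarajan and Lalitha~\cite{umbrella} derive this by the method that Li \emph{et al.}~\cite{cdc} introduced for distributed computing. Unequal caches are treated in~\cite{izy}.

Repeated demands are harder. Yapar, Wan, Schaefer and Caire~\cite{ywsc,ywsclong} split the D2D network into $K$ shared links and ran the scheme of Yu, Maddah-Ali and Avestimehr~\cite{yma} on each. Their delivery is \emph{one-shot}: each bit is decoded from the signal of one user. Their converse concerns one-shot schemes only. For general delivery they compared their load with the shared-link optimum, which gives optimality within a factor of two. Such a comparison cannot tell how much of the gap between the two models is unavoidable, and how much is due to one-shot decoding.

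For general side information, these questions belong to embedded index coding. There, removing the server at most doubles the length of a linear code~\cite{pw}, while one-shot (``task-based'') codes can be quadratically longer~\cite{haviv}. These results do not determine the gap for caching.

\paragraph*{\textbf{Contributions}}
We consider uncoded placement with fixed $N\ge2$, a fixed cache size and $K\to\infty$, so that every file is typically requested many times. The gap between the two models is then of order $1/K$. For the average load under uniform demands, we find its coefficient in closed form for linear delivery, for every $N$ and every cache size. The coefficient is strictly smaller than that of one-shot delivery, which we also determine.

The achievable scheme does not split the network into $K$ links. The users jointly reproduce a single server signal by announcing its parity checks. A small number of linear constraints, imposed by precoding, makes these checks computable from individual caches. The gain arises because one constraint serves users with different demands.

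The converse makes no one-shot assumption. For nonlinear delivery, it matches the coefficient of the scheme when $N\le3$ or the caches are large, and is within a factor $1+4^{1-N}\le65/64$ of it otherwise. For the worst-case load, we determine the coefficient within a factor $(N+1)/N$.

\section{Problem Setting}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $T+k=T\cup\{k\}$ and $T-k=T\setminus\{k\}$. A set used as the subscript of a random variable denotes a collection, as in $W_D=(W_n:n\in D)$. Throughout, $N\ge2$ and $M\in(0,N)$ are fixed,
\[
\mu=M/N,\qquad q=1-\mu,
\]
and $K$ is sufficiently large. Constants in $O(\cdot)$ depend only on $N$ and $M$.

\subsection{The D2D Caching Problem}
The library consists of independent, uniformly distributed files $W_1,\dots,W_N$ of $F$ bits each. User $k\in[K]$ stores a set $Z_k$ of at most $MF$ library bits, and every bit is stored by some user. The subfile $W_{n,V}$ consists of the bits of $W_n$ stored by exactly the users in $V$.

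A demand $\bd\in[N]^K$ is then revealed to everyone. Each user $k$ broadcasts a function $X_k$ of $Z_k$, of length $R_kF$ bits. Both the function and its length may depend on $\bd$. From $Z_k$ and $X=(X_1,\dots,X_K)$, user $k$ must recover $W_{d_k}$ without error. The load is $R(\bd)=\sum_kR_k$. We call $G_n=\{k:d_k=n\}$ the $n$th \emph{group}, and put $a_n=|G_n|$.

\begin{definition}[Linear and one-shot delivery]
Delivery is \emph{linear} if every $X_k$ is an $\F_2$-linear function of $Z_k$. It is \emph{one-shot}~\cite{ywsc} if, for every $k$, each bit of $W_{d_k}$ outside $Z_k$ is determined by $(Z_k,X_i)$ for some $i\ne k$. A one-shot scheme need not be linear.
\end{definition}

Let $R^*_{\mathrm{ave}}$ be the infimum of $\E R(\bd)$ over all $F$, all uncoded placements and all deliveries, where $\bd$ is uniform on $[N]^K$. Define $R^*_{\mathrm{worst}}$ in the same way from $\max_{\bd}R(\bd)$. An additional subscript ``lin'' or ``o'' restricts the delivery to be linear or one-shot.

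\subsection{Two Benchmarks}
For an integer $0\le s\le K$, put
\[
c_j(s)=\frac{\binom{K-s}{j}}{\binom Kj},\qquad
\Phi(s)=\sum_{j=1}^Nc_j(s)=\frac{\binom K{s+1}-\binom{K-N}{s+1}}{\binom Ks}.
\]
Let $\Rsl$ be the value at $\mu K$ of the piecewise linear interpolation of $\Phi$. By~\cite{yma}, $\Rsl$ is the optimal worst-case load of the shared link under uncoded placement. The optimal average load is obtained by replacing $N$ in $\Phi$ with the number of distinct requests and averaging. It differs from $\Rsl$ by an amount exponentially small in $K$, so $\Rsl$ serves as the benchmark for both criteria.

At cache size $Nt/K$, with $t\in[K]$, the linear one-shot scheme of~\cite{ywsc} has load at most
\begin{equation}\label{eq:ywsc}
\frac{\binom{K-1}{t}-\binom{K-1-N}{t}}{\binom{K-1}{t-1}}=\sum_{j=1}^N\frac{K}{K-j}\,c_j(t)
\end{equation}
for every demand. By memory sharing, it achieves $\Rsl+\frac1K\sum_{j=1}^Njq^j+O(K^{-2})$ at cache size $M$.

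\section{Main Results}
For $r\in\{1,2,\dots\}\cup\{\infty\}$, define
\begin{equation}\label{eq:gamma}
\lambda_r=\sum_{j=1}^r\frac{\mu^j}{j},\qquad
\Gamma_r=\frac q{\mu^2}\big(1-q^N-Nq^N\lambda_r\big).
\end{equation}
Then $\Gamma_1>\Gamma_N>\Gamma_\infty$, and $\Gamma_1=\sum_{j=1}^Njq^j$.

\begin{theorem}[Average load]\label{thm:ave}
Fix $N\ge2$ and $0<M<N$. Under uncoded placement and uniform demands, the following hold as $K\to\infty$.
\begin{enumerate}
\item[(a)] For linear delivery,
\[
R^*_{\mathrm{ave,lin}}=\Rsl+\frac{\Gamma_N}{K}+O(K^{-3/2}).
\]
\item[(b)] For arbitrary delivery,
\[
\frac{\Gamma_\infty}{K}-O(K^{-3/2})\le R^*_{\mathrm{ave}}-\Rsl\le\frac{\Gamma_N}{K}+O(K^{-3/2}).
\]
\item[(c)] If $N\le3$ or $\mu\ge\frac{N-2}{N-1}$, then $R^*_{\mathrm{ave}}=\Rsl+\Gamma_N/K+O(K^{-3/2})$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:ach} gives the scheme and Section~\ref{sec:conv} the converse. The next theorem shows that the improvement cannot be obtained with one-shot delivery. Its upper bound follows from~\eqref{eq:ywsc}, and its lower bound is proved in Section~\ref{sec:one}.

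\begin{theorem}[One-shot delivery]\label{thm:one}
Fix $N\ge2$ and $0<M<N$. Under uncoded placement, both $R^*_{\mathrm{ave,o}}$ and $R^*_{\mathrm{worst,o}}$ equal $\Rsl+\Gamma_1/K+O(K^{-3/2})$.
\end{theorem}

The three coefficients satisfy
\begin{equation}\label{eq:compare}
\frac{N}{N+1}\,\Gamma_1\le\Gamma_\infty<\Gamma_N\le(1+4^{1-N})\,\Gamma_\infty.
\end{equation}
Indeed, $\lambda_\infty=\ln(1/q)$ gives
\begin{equation}\label{eq:integral}
\Gamma_\infty=\frac{Nq}{\mu}\int_0^1\frac{(1-\mu x)^N-q^N}{1-\mu x}\,dx.
\end{equation}
Replacing the denominator by $1$ yields the first inequality in~\eqref{eq:compare}. In particular, $\Gamma_\infty\ge\frac N{N+1}q$. The last inequality follows from
\[
\Gamma_N-\Gamma_\infty\le\tfrac N{N+1}q^N\mu^{N-1}\le(\mu q)^{N-1}\Gamma_\infty.
\]
Since the worst-case load is at least the average load, we also obtain the following.

\begin{corollary}[Worst-case load]
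For fixed $N\ge2$ and $0<M<N$, under uncoded placement and arbitrary delivery,
\[
\frac N{N+1}\,\Gamma_1-O(K^{-1/2})\le K\big(R^*_{\mathrm{worst}}-\Rsl\big)\le\Gamma_1+O(K^{-1}).
\]
\end{corollary}

\begin{remark}
The scheme of~\cite{ywsc} is stated there to be exactly optimal among one-shot schemes for every $K$. We do not rely on this statement, because the equality of coefficients in~\cite[Lemma~2]{ywsc} does not hold for all demands. In the notation of that paper, $\bd=(1,1,2,2)$ gives $a^{3,1}_{\{1,4\}}=3$ and $a^{3,4}_{\{1,4\}}=4$. Theorem~\ref{thm:one} confirms the stated loads up to $O(K^{-3/2})$ for fixed $N$ and $M$.
\end{remark}

\section{An Achievable D2D Scheme Beyond One-Shot Delivery}\label{sec:ach}
By memory sharing, it suffices to achieve the average load $\Phi(t)+\Gamma_N/K+O(K^{-3/2})$ at cache size $Nt/K$, for integers $t$ with $|t-\mu K|\le1$.

\subsection{Placement Phase and Classes of Subfiles}
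We use the MAN placement~\cite{man}, in which each file consists of $\binom Kt$ equal subfiles $W_{n,V}$ with $|V|=t$.

Fix a demand. The \emph{profile} of a set $T\subseteq[K]$ is $(|T\cap G_n|)_{n\in[N]}$, and $\Tc_y$ denotes the family of sets with profile $y$. Let $y_1+\dots+y_N=t+1$. The subfile $W_{n,V}$ is in \emph{class} $y$ if $V+k\in\Tc_y$ for some $k\in G_n\setminus V$. Every subfile that has to be delivered lies in exactly one class, and we serve the classes separately. Similar classifications by type are used in~\cite{zt,zcj}.

The \emph{cost} of a class is the number of bits sent for it, divided by $|\Tc_y|F/\binom Kt$. Thus the load is $\frac{K-t}{t+1}$ times the expected cost when $y$ is the profile of a uniformly random $(t+1)$-set.

\begin{proposition}\label{prop:class}
Suppose that $N2^N\le y_n<a_n$ for all $n$. Put
\[
p_n=\frac{y_n}{a_n},\qquad\rho=1-\prod_n(1-p_n),\qquad\theta_j=\frac{1}{j\binom Nj\min_ny_n},
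\]
and, with sums over all nonempty $Q\subseteq[N]$,
\[
\zeta=\sum_Q\theta_{|Q|}\prod_{m\in Q}p_m,\qquad
\zeta_n=\sum_Q\theta_{|Q|}\prod_{m\in Q-n}p_m+\frac{p_1\cdots p_N}{t+1-N}.
\]
For suitable $F$, class $y$ has a linear delivery of cost at most $(\rho-\zeta)/(1-\max_n\zeta_n)$.
\end{proposition}

\subsection{Delivery Phase}
We now prove Proposition~\ref{prop:class}. Symbols belong to a large finite field $\F$ of characteristic two. The integer $L$ is chosen so that all the dimensions below are integers.

Delivery has one round for each choice of \emph{leaders} $(\ell_1,\dots,\ell_N)\in G_1\times\dots\times G_N$, and different rounds carry disjoint parts of each subfile. We describe one round. Let $B(T)=\{n:\ell_n\in T\}$, and call $T$ \emph{full} if $B(T)=[N]$.

For a vector-valued function $f$ on the sets of a given profile, define the coboundary in group $n$ by
\[
(\delta_nf)(S)=\sum_{u\in S\cap G_n}f(S-u).
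\]
Here $S$ has one more element in $G_n$ than the arguments of $f$. These operators commute, and $\delta_n^2=0$. If $\delta_nf=0$, then
\begin{equation}\label{eq:extend}
f(T)=\sum_{u\in T\cap G_n}f(T-u+k)\qquad\text{for }k\in G_n\setminus T.
\end{equation}
Hence, for any $k\in G_n$, such an $f$ is determined by its values on the sets that contain $k$.

We will encode file $n$ into a function $w_n:\Tc_y\to\F^L$ such that $\delta_nw_n=0$ and $w_n(T)$ is known to every user in $T\setminus G_n$. The users will then make $Y=w_1+\dots+w_N$ public. The MAN server signal has this form, with $w_n(T)=\sum_{u\in T\cap G_n}W_{n,T-u}$.

\paragraph*{An example}
The following instance is too small for Proposition~\ref{prop:class}, but it shows the mechanism. Let $G_1=\{1,2,3\}$, $G_2=\{4,5,6\}$ and $y=(2,2)$. Suppose that a row vector $v$ satisfies $vw_1(1245)=vw_2(1245)=0$. Then
\begin{align*}
v\big(Y(1245)+Y(1345)+Y(2345)\big)&=v\big(w_2(1345)+w_2(2345)\big),\\
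v\big(Y(1245)+Y(1246)+Y(1256)\big)&=v\big(w_1(1246)+w_1(1256)\big).
\end{align*}
User $3$ can compute the first symbol and user $6$ the second. A constraint at one set has given a function of $Y$ to a user of each group.

\subsubsection{Constraints}
Divide the $L$ coordinates into $N!$ equal blocks, indexed by the orderings $\sigma=(\sigma_1,\dots,\sigma_N)$ of $[N]$. For $n\in Q\subseteq[N]$ and $j=|Q|$, let $\Ic_{Q,n}$ be the union of the blocks with $\{\sigma_1,\dots,\sigma_j\}=Q$ and $\sigma_j=n$. Put $\Ic_Q=\bigcup_{n\in Q}\Ic_{Q,n}$. Then
\[
|\Ic_{Q,n}|=\frac{L}{j\binom Nj},\qquad|\Ic_Q|=\frac L{\binom Nj}.
\]

For $T\in\Tc_y$ and $\emptyset\ne Q\subseteq B(T)$, take a matrix $\Lambda_Q(T)$ of size $\theta_{|Q|}L\times L$ that is zero outside the columns $\Ic_Q$. It depends on $T$ only through $T\cap\bigcup_{m\in Q}G_m$. Subject to these rules, regard the entries as distinct indeterminates. We choose their values so that two conditions hold, where $e_n$ is the $n$th unit vector.
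\begin{enumerate}
\item[(i)] For each $T$, the rows of all the matrices $\Lambda_Q(T)$, $\emptyset\ne Q\subseteq B(T)$, are linearly independent.
\item[(ii)] Let $S\in\Tc_{y+e_n}$ and $n\in Q\subseteq B(S)$. Stack the $y_n$ matrices $\Lambda_Q(S-u)$, $u\in(S\cap G_n)-\ell_n$. Then the columns $\Ic_{Q,n}$ of the stack are linearly independent.
\end{enumerate}
In (i) there are at most $LN/\min_ny_n\le L2^{-N}$ rows, and each has at least that many allowed columns. So the rows can be matched to distinct allowed columns. In (ii) the relevant submatrix consists of distinct indeterminates and has $y_n\theta_{|Q|}L\ge|\Ic_{Q,n}|$ rows. In both cases some maximal minor is a nonzero polynomial. All the conditions can therefore be met together when $\F$ is large.

Let $U_T\subseteq\F^L$ be the common kernel of the matrices in (i). Then
\begin{equation}\label{eq:dimU}
\dim U_T=L\Big(1-\sum_{\emptyset\ne Q\subseteq B(T)}\theta_{|Q|}\Big).
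\end{equation}
Fix a basis of each $U_T$. If $T$ is full, divide the coordinates with respect to this basis equally among the $t+1-N$ non-leaders in $T$. We say that each of these users \emph{owns} its share.

\subsubsection{Precoding}
Fix $n$ and a value $P$ of $T\setminus G_n$, and abbreviate $a=a_n$ and $z=y_n$. There are $\binom{a-1}{z-1}$ sets $T\in\Tc_y$ with $T\setminus G_n=P$ and $\ell_n\in T$. They have the same $B(T)$, and hence the same dimension $\Delta=\dim U_T$. From each subfile $W_{n,V}$ of the class with $V\setminus G_n=P$, take $\Delta'$ symbols, where
\begin{equation}\label{eq:carried}
\Delta'=\begin{cases}\Delta\Big(1-\dfrac{z-1}{(a-1)(t+1-N)}\Big)&\text{if these sets are full},\\[1ex] \Delta&\text{otherwise}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:precode}
There is a linear map from these symbols to vectors $w_n(T)\in U_T$, one for each of these sets $T$, with two properties. First, every $k\in G_n$ can recover the symbols from the vectors and $Z_k$. Second, a coordinate of $w_n(T)$ owned by a user $u\in G_n$ depends only on $Z_u$.
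\end{lemma}

\begin{IEEEproof}
The map is a matrix with $\binom{a-1}{z-1}\Delta$ rows, and the second property prescribes some zero entries. Regard the other entries as indeterminates. User $k$ misses $\binom{a-1}{z-1}\Delta'$ symbols. As $\F$ is large, it suffices to match, for each $k$, these symbols to distinct rows through allowed entries. If the sets are not full, all entries are allowed.

Otherwise, each user of $G_n-\ell_n$ owns
\[
r=\binom{a-2}{z-2}\frac{\Delta}{t+1-N}=\binom{a-1}{z-1}(\Delta-\Delta')
\]
rows. Delete the $r$ rows owned by $k$, or any $r$ rows if $k=\ell_n$. As many rows remain as there are missing symbols.

A remaining row owned by $u\in G_n$ may use the $\binom{a-2}{z-2}\Delta'$ missing symbols that $u$ stores. Spread a unit weight from that row evenly over them. Each symbol is stored by $z-1$ users of $G_n$, so it receives total weight at most
\[
\frac{(z-1)\Delta}{(t+1-N)\Delta'}\le\frac{z-1}{t-N}\le1.
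\]
The last step uses $t+1-z=\sum_{m\ne n}y_m\ge N$. By Hall's theorem, these rows can be matched to distinct missing symbols. The other remaining rows are unconstrained and complete the matching.
\end{IEEEproof}

For $T\not\ni\ell_n$, define $w_n(T)=\sum_{u\in T\cap G_n}w_n(T-u+\ell_n)$. Then, for all $T\in\Tc_y$,
\begin{equation}\label{eq:wprops}
w_n(T)\text{ is known to all users in }T\setminus G_n,\qquad w_n(T)\in U_T,\qquad\delta_nw_n=0.
\end{equation}
The first statement holds by construction. For the second, let $\ell_n\notin T$ and $\emptyset\ne Q\subseteq B(T)$. Then $n\notin Q$, so $\Lambda_Q(T)=\Lambda_Q(T-u+\ell_n)$ annihilates every term of the defining sum. For the third, $\delta_nw_n$ vanishes by definition on the sets containing $\ell_n$. Since $\delta_n^2=0$, it vanishes everywhere by~\eqref{eq:extend}.

\subsubsection{Transmissions}
Let $Y=\sum_nw_n$, so that $Y(T)\in U_T$. Two kinds of linear functions of $Y$ can be computed from a single cache.

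First, let $S\in\Tc_{y+e_n}$, $n\in Q\subseteq B(S)$ and $u\in(S\cap G_n)-\ell_n$. Since $\delta_nw_n=0$ and $\Lambda_Q(S-u)w_m(S-u)=0$ for every $m$,
\begin{equation}\label{eq:check}
\Lambda_Q(S-u)\,(\delta_nY)(S)=\sum_{m\ne n}\ \sum_{v\in(S\cap G_n)-u}\Lambda_Q(S-u)\,w_m(S-v).
\end{equation}
User $u$ knows every term on the right.

Second, let $T$ be full. By~\eqref{eq:wprops} and Lemma~\ref{lem:precode}, every coordinate of $Y(T)$ can be computed by its owner.

\begin{lemma}\label{lem:span}
The symbols of these two kinds determine $Y$.
\end{lemma}

\begin{IEEEproof}
By linearity, we may assume that they all vanish and prove $Y=0$. Let $Y^\sigma$ be the restriction of $Y$ to block $\sigma$. We show by induction on $j$ that $\delta_{\sigma_j}Y^\sigma=0$ for all $\sigma$.

Put $Q=\{\sigma_1,\dots,\sigma_j\}$ and $n=\sigma_j$, and take $S\in\Tc_{y+e_n}$ with $Q\subseteq B(S)$. In the ordering of any block of $\Ic_Q\setminus\Ic_{Q,n}$, the index $n$ occurs before position $j$. By induction, $(\delta_nY)(S)$ vanishes on these blocks. Condition (ii) and the vanishing of~\eqref{eq:check} show that it vanishes on $\Ic_{Q,n}$ too.

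Thus $f=\delta_nY^\sigma$ vanishes on all sets that contain the leaders $\ell_m$, $m\in Q$. Moreover, $\delta_mf=0$ for each $m\in Q$. For $m=n$ this follows from $\delta_n^2=0$, and for $m\ne n$ from commutativity and induction. Applying~\eqref{eq:extend} to these leaders one at a time gives $f=0$, which completes the induction.

We conclude that $\delta_mY=0$ for all $m\in[N]$. Since $Y$ vanishes on full sets, $N$ further applications of~\eqref{eq:extend} give $Y=0$.
\end{IEEEproof}

View the symbols of the two kinds as linear forms in the file symbols, and transmit a maximal linearly independent subset of them. Every user then learns $Y$. A user $k\in G_n$ subtracts the other files to find $w_n(T)$ for all $T\ni k$. It obtains all of $w_n$ from~\eqref{eq:extend}, and its missing symbols from Lemma~\ref{lem:precode}.

\subsubsection{Cost}
The number of transmitted symbols equals the rank of $Y$ as a function of the file symbols. We have $\delta_1\cdots\delta_NY=0$, which is the identity of~\cite[Lemma~1]{yma} in our notation. If $B(T)=\emptyset$, evaluating it at $T\cup\{\ell_1,\dots,\ell_N\}$ expresses $Y(T)$ through values at sets that contain a leader. For a uniform $T\in\Tc_y$, the events $\ell_m\in T$ are independent and have probabilities $p_m$. By~\eqref{eq:dimU}, the rank is at most
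\[
\sum_{T:B(T)\ne\emptyset}\dim U_T=|\Tc_y|\,L\,(\rho-\zeta).
\]

Now fix a subfile $W_{n,V}$ of the class and choose a round uniformly at random. The events $\ell_m\in V$, $m\ne n$, are again independent with probabilities $p_m$. By~\eqref{eq:dimU}, \eqref{eq:carried} and $(y_n-1)/(a_n-1)\le p_n$, a round carries on average at least $L(1-\zeta_n)$ symbols of this subfile. Padding with zeros where necessary, the rounds together deliver subfiles of $L(1-\max_n\zeta_n)\prod_ma_m$ symbols. This proves Proposition~\ref{prop:class}.

\subsection{Achievability of the Average Load}
Let $\bd$ be uniform, and let $y$ be the profile of an independent uniform $(t+1)$-set. Then $a_n$ and $y_n$ are binomial, with $K$ and $t+1$ trials and success probability $1/N$. Hence
\[
\xi=\frac1K+\max_n\Big(\Big|\frac{a_n}K-\frac1N\Big|+\Big|\frac{y_n}K-\frac\mu N\Big|\Big)
\]
has mean $O(K^{-1/2})$, and $\xi>\mu q/(4N)$ has exponentially small probability. In that event we send the class uncoded, at cost at most $t+1$.

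Otherwise Proposition~\ref{prop:class} applies, with $p_n=\mu+O(\xi)$ and $\mu K/\min_ny_n=N+O(\xi)$. We get $\rho=1-q^N+O(\xi)$, $\mu K\zeta=N\lambda_N+O(\xi)$ and
\begin{align*}
\mu K\zeta_n&=\sum_{j=1}^N\frac{N}{j\binom Nj}\left[\binom{N-1}{j-1}\mu^{j-1}+\binom{N-1}{j}\mu^j\right]+\mu^N+O(\xi)\\
&=\sum_{j=1}^N\Big[\mu^{j-1}-\mu^j+\frac{N\mu^j}{j}\Big]+\mu^N+O(\xi)=1+N\lambda_N+O(\xi).
\end{align*}
The cost is therefore at most
\[
\rho+\frac{(1-q^N)(1+N\lambda_N)-N\lambda_N+O(\xi)}{\mu K}=\rho+\frac\mu q\cdot\frac{\Gamma_N+O(\xi)}{K}.
\]
For a demand with no empty group, the mean of $\rho$ over $y$ is the probability that a random $(t+1)$-set contains one of $N$ fixed leaders. This probability is $\frac{t+1}{K-t}\Phi(t)$. Multiplying the expected cost by $\frac{K-t}{t+1}=q/\mu+O(1/K)$ gives an average load of at most $\Phi(t)+\Gamma_N/K+O(K^{-3/2})$.

For each $K$ there are finitely many demands and classes, so a common multiple of the required file sizes serves them all. This proves the upper bounds in Theorem~\ref{thm:ave}.

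\begin{remark}
A constraint indexed by $Q$ is used in~\eqref{eq:check} by all the $j=|Q|$ groups in $Q$. This sharing produces the factor $1/j$ in $\lambda_N$.
\end{remark}

\section{Converse Bound without the Constraint of One-Shot Delivery}\label{sec:conv}
From here on, entropies and dimensions of binary vector spaces are divided by $F$.

\subsection{Reduction to Nearly Balanced Placements and Demands}\label{sub:reduce}
Given a scheme, run its $K!N!$ relabelings on disjoint parts of longer files. This preserves the average load, linearity and the one-shot property. We may thus assume that $|W_{n,V}|$ depends only on $|V|$.

Let $s$ be the number of users that store a uniformly random library bit. Then $\E s\le\mu K$. The fraction of any file stored by none of $j$ given users is $C_j=\E c_j(s)$. Put $C=\sum_{j=1}^NC_j$ and $t_0=\lfloor\mu K\rfloor$. Each sequence $c_j$ is convex and nonincreasing, so it lies above the line through its values at $t_0$ and $t_0+1$. Keeping the exact remainder for the quadratic $c_2$ gives
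\begin{equation}\label{eq:convex}
C\ge\Rsl+\frac{\E[(s-t_0)(s-t_0-1)]}{K(K-1)}\ge\Rsl.
\end{equation}

Call $\bd$ \emph{regular} if $a_n\ge K/(2N)$ for all $n$, and put
\[
\eta=K^{-1/2}+\max_n|a_n/K-1/N|.
\]
Irregular demands have exponentially small probability, and $\E\eta=O(K^{-1/2})$. To prove a lower bound with coefficient $\Gamma\le\Gamma_1$, it therefore suffices to show that
\begin{equation}\label{eq:goal}
R(\bd)\ge\Rsl+\frac{\Gamma-O(\eta)}{K}\qquad\text{for every regular }\bd.
\end{equation}

Fix a regular demand and leaders $\ell_n\in G_n$. For $D\subseteq[N]$, let $\Omega_D=(W_n,Z_{\ell_n}:n\in D)$. The next lemma is the usual chain-rule step~\cite{wtp,yma}, with the receiver's own signal separated as in~\cite{cdc,umbrella}.

\begin{lemma}\label{lem:chain}
For $D,D'\subseteq[N]$ and $n\notin D\cup D'$,
\[
H(X|\Omega_D,W_{D'})\ge H(X_{\ell_n}|\Omega_D,W_{D'})+C_{|D|+1}+H(X|\Omega_{D+n},W_{D'}).
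\]
\end{lemma}

\begin{IEEEproof}
Condition throughout on $(\Omega_D,W_{D'})$. Since $Z_{\ell_n}$ determines $X_{\ell_n}$, we have $H(X)\ge H(X_{\ell_n})+H(X|Z_{\ell_n})$. Since $\ell_n$ decodes $W_n$, we have $H(X|Z_{\ell_n})=H(W_n|Z_{\ell_n})+H(X|W_n,Z_{\ell_n})$. The first term on the right is $C_{|D|+1}$.
\end{IEEEproof}

Iterating Lemma~\ref{lem:chain} gives $R(\bd)\ge H(X)\ge C$. Thus~\eqref{eq:goal} already holds if the remainder in~\eqref{eq:convex} exceeds $\Gamma_1/K$, or if $R(\bd)>C+\Gamma_1/K$. We may therefore assume that
\begin{equation}\label{eq:near}
\E|s/K-\mu|=O(K^{-1/2}),\qquad R(\bd)\le C+\Gamma_1/K.
\end{equation}
For a bit $b$, let $q_m(b)$ be the fraction of $G_m$ that does not store it. If $b$ is uniform in any one file then, given $s$, this fraction is hypergeometric with mean $1-s/K$ and variance at most $1/(4a_m)$. Also, $C_j=\E_b\prod_{m\in[j]}q_m(b)$. Hence
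\begin{equation}\label{eq:conc}
\E_b|q_m(b)-q|=O(K^{-1/2}),\qquad C_j=q^j+O(K^{-1/2}).
\end{equation}

\subsection{Converse Bound for $R^*_{\mathrm{ave}}$}
Choose the leaders independently and uniformly in their groups. We need a variant of Shearer's inequality~\cite{shearer}. The related inequality of Han was applied to D2D caching in~\cite{st}.

\begin{lemma}\label{lem:shearer}
For every function $U$ of the library and every $D\subseteq[N]$,
\[
\E_\ell H(U|\Omega_D)\ge q^{|D|}H(U|W_D)-O(K^{-1/2}).
\]
\end{lemma}

\begin{IEEEproof}
List the bits outside $W_D$ as $b_1,b_2,\dots$, and put $h_i=I(U;b_i|W_D,b_1,\dots,b_{i-1})$. Then $0\le h_i\le1/F$ and $\sum_ih_i=H(U|W_D)$. Call $b_i$ hidden if it is not in $\Omega_D$. The bits are independent, so conditioning on further bits cannot decrease the information between $U$ and a hidden bit. Hence
\[
H(U|\Omega_D)=\sum_{i:\,b_i\text{ hidden}}I(U;b_i|\Omega_D,b_1,\dots,b_{i-1})\ge\sum_{i:\,b_i\text{ hidden}}h_i.
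\]
The bit $b_i$ is hidden with probability $\prod_{m\in D}q_m(b_i)\ge q^{|D|}-\sum_m|q_m(b_i)-q|$. Now use~\eqref{eq:conc}.
\end{IEEEproof}

Put $\beta_j=\sum_{i=1}^{N-j}q^i=\frac q\mu(1-q^{N-j})$. We claim that
\begin{equation}\label{eq:profile}
H(X|W_D)=\beta_{|D|}+O(K^{-1/2})\qquad\text{for all }D\subseteq[N].
\end{equation}
Iterating Lemma~\ref{lem:chain} over the groups outside $D$, with $W_D$ given, yields $H(X|W_D)\ge\sum_{i=1}^{N-|D|}C_i$. Iterating it over the groups in $D$ and using~\eqref{eq:near} yields $H(X|\Omega_D)\le\sum_{i>|D|}C_i+\Gamma_1/K$. The claim follows from~\eqref{eq:conc} and Lemma~\ref{lem:shearer}.

Let $\XX_n=X_{G_n}$ be the joint signal of group $n$. For $0\le j<N$, let $g_j$ be the average of $H(\XX_n|W_D)$ over all pairs with $|D|=j$ and $n\notin D$. For any ordering $\sigma$, Lemma~\ref{lem:chain} gives
\[
R(\bd)\ge C+\sum_{j=1}^NH\big(X_{\ell_{\sigma_j}}\big|\Omega_{\{\sigma_1,\dots,\sigma_{j-1}\}}\big).
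\]
For $n\notin D$, the average of $H(X_{\ell_n}|\Omega_D)$ over $\ell_n$ is at least $H(\XX_n|\Omega_D)/a_n$, and $K/a_n=N+O(\eta)$. Averaging over $\sigma$ and the leaders, and applying Lemma~\ref{lem:shearer}, we obtain
\begin{equation}\label{eq:excess}
K\big(R(\bd)-\Rsl\big)\ge N\sum_{j=0}^{N-1}q^jg_j-O(\eta).
\end{equation}

To bound the $g_j$, define
\[
\varepsilon(D)=\sum_{n=1}^NH(\XX_n|W_{D-n})-H(X|W_D).
\]
This is nonnegative, since $X=(\XX_1,\dots,\XX_N)$. Let $\varepsilon_j$ be its average over $|D|=j$. With $g_{-1}=g_N=0$, equation~\eqref{eq:profile} gives
\[
(N-j)g_j+jg_{j-1}=\beta_j+\varepsilon_j+O(\eta),\qquad0\le j\le N.
\]
Suppose that real constants $\kappa_0,\dots,\kappa_N$ satisfy
\begin{equation}\label{eq:rec}
(N-j)\kappa_j+(j+1)\kappa_{j+1}=Nq^j,\qquad0\le j<N.
\end{equation}
Then~\eqref{eq:excess} becomes
\begin{equation}\label{eq:master}
K\big(R(\bd)-\Rsl\big)\ge\sum_{j=0}^N\kappa_j\beta_j+\sum_{j=0}^N\kappa_j\varepsilon_j-O(\eta).
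\end{equation}
We take the positive weights
\begin{equation}\label{eq:kappa}
\kappa_j=N\binom Nj\int_0^1\frac{(qx)^j(1-x)^{N-j}}{1-\mu x}\,dx.
\end{equation}
Since $(1-x)+qx=1-\mu x$, the left side of~\eqref{eq:rec} equals
\[
N^2\binom{N-1}{j}q^j\int_0^1x^j(1-x)^{N-1-j}\,dx=Nq^j,
\]
as required. By the binomial theorem, $\sum_j\kappa_j\beta_j$ is the right side of~\eqref{eq:integral}, namely $\Gamma_\infty$. Dropping the terms $\kappa_j\varepsilon_j\ge0$ proves~\eqref{eq:goal} with $\Gamma=\Gamma_\infty$, and hence Theorem~\ref{thm:ave}(b).

For later use, expanding $1/(1-\mu x)$ in~\eqref{eq:kappa} gives
\begin{equation}\label{eq:tail}
\kappa_N\,q\mu^{N-1}=\frac{Nq^{N+1}}{\mu^2}\sum_{i>N}\frac{\mu^i}{i}=\Gamma_N-\Gamma_\infty.
\end{equation}

\subsection{Converse Bound for $R^*_{\mathrm{ave,lin}}$}
The quantity $\varepsilon_N=\sum_nH(\XX_n|W_{[N]-n})$ measures how much the groups transmit about their own requested files. By~\eqref{eq:master} and~\eqref{eq:tail}, the following lemma completes the proof of Theorem~\ref{thm:ave}(a).

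\begin{lemma}\label{lem:top}
Under~\eqref{eq:near}, every linear delivery satisfies $\varepsilon_N\ge q\mu^{N-1}-O(K^{-1/2})$.
\end{lemma}

\begin{IEEEproof}
Let $\varphi$ be the linear map from the library to $X$. Let $A_n$ be the image under $\varphi$ of the vectors supported on file $n$, and put $A=\bigcap_nA_n$. If $\pi_n$ is the restriction to the coordinates of $\XX_n$, then
\[
\varepsilon_N=\sum_n\dim\pi_n(A_n)\ge\sum_n\dim\pi_n(A)\ge\dim A.
\]
We know the dimensions of sums of the $A_n$ from~\eqref{eq:profile}. We will use decodability to show that these spaces nearly obey the distributive law, and then find $\dim A$ by inclusion and exclusion.

For numbers, let $\approx$ denote equality up to $O(K^{-1/2})$. For subspaces, write $S\approx S'$ if $\dim(S+S')-\dim(S\cap S')\approx0$. This difference is a metric on subspaces. It does not increase when both spaces are added to a third, intersected with a third, or mapped by the same linear map. The number of such operations below depends only on $N$. By~\eqref{eq:profile},
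\begin{equation}\label{eq:sums}
\dim\sum_{m\in D}A_m=H(X|W_{[N]\setminus D})\approx\frac q\mu\big(1-q^{|D|}\big).
\end{equation}

\emph{Projections.}
Fix leaders. Let $A_{n,m}\subseteq A_m$ be the image of the vectors supported on those bits of file $m$ that $\ell_n$ does not store. If a library vector vanishes on $Z_{\ell_n}$ and lies in $\ker\varphi$, then its $n$th file is zero, because $\ell_n$ decodes that file. Hence
\[
\dim A_{n,n}=C_1\approx q,\qquad A_{n,n}\cap\sum_{m\ne n}A_{n,m}=0.
\]
In particular, $A_{n,n}\approx A_n$. Let $P_n$ be a projection onto $A_{n,n}$ that annihilates every $A_{n,m}$ with $m\ne n$.

For $m\ne n$, Lemma~\ref{lem:chain} gives $\dim A_{n,m}=H(X|Z_{\ell_n},W_{[N]-m})\ge C_2\approx q^2$. Since $\dim(A_n+A_m)\approx q+q^2$, it follows that $A_{n,n}\oplus A_{n,m}\approx A_n+A_m$. Intersecting with $A_m$, which contains $A_{n,m}$, yields
\[
(A_{n,n}\cap A_m)\oplus A_{n,m}\approx A_m.
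\]
Therefore $P_nA_m\approx A_{n,n}\cap A_m$.

\emph{Distributivity.}
Call $S$ \emph{stable} if $S+P_nS\approx S$ for all $n$. By the last relation and $P_mA_m\subseteq A_m$, each $A_m$ is stable. Sums of stable spaces are stable. So are intersections, because $P_n(S\cap S')\subseteq(S+P_nS)\cap(S'+P_nS')$. For stable $S$, the inclusions
\[
A_{n,n}\cap S\subseteq P_nS\subseteq A_{n,n}\cap(S+P_nS)
\]
show that $P_nS\approx A_n\cap S$. Consequently, for stable $S$ and $S'$,
\[
A_n\cap(S+S')\approx P_nS+P_nS'\approx(A_n\cap S)+(A_n\cap S').
\]
By iteration, this distributive law also holds with $\bigcap_{n\in B}A_n$ in place of $A_n$.

\emph{Dimension count.}
For disjoint $B,D\subseteq[N]$, let $f(B,D)$ be the dimension of $\big(\bigcap_{n\in B}A_n\big)\cap\sum_{m\in D}A_m$, where the empty intersection is the whole space. For $n\notin B\cup D$, distributivity gives
\[
f(B+n,D)\approx f(B,\{n\})+f(B,D)-f(B,D+n).
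\]
Starting from~\eqref{eq:sums}, induction on $|B|$ yields $f(B,D)\approx q\mu^{|B|-1}(1-q^{|D|})$. Taking $B=[N-1]$ and $D=\{N\}$ gives $\dim A\approx q\mu^{N-1}$.
\end{IEEEproof}

\subsection{Matching Bounds for Nonlinear Delivery}
To prove Theorem~\ref{thm:ave}(c), replace the weights~\eqref{eq:kappa} by
\[
\kappa'_j=\kappa_j-(-1)^{N-j}\binom Nj\kappa_N.
\]
They also satisfy~\eqref{eq:rec}, and $\kappa'_N=0$. Since $\sum_j(-1)^{N-j}\binom Nj\beta_j=-q\mu^{N-1}$, equation~\eqref{eq:tail} gives $\sum_j\kappa'_j\beta_j=\Gamma_N$. By~\eqref{eq:master}, it remains to show that $\sum_j\kappa'_j\varepsilon_j\ge0$.

Suppose first that $\mu\ge\frac{N-2}{N-1}$, that is, $(N-1)q\le1$. This always holds for $N=2$. We have $\kappa'_{N-1}=Nq^{N-1}$. If $j\le N-2$ and $0\le\kappa'_{j+1}\le Nq^{j+1}$, then $(j+1)\kappa'_{j+1}\le Nq^j$, and~\eqref{eq:rec} gives $0\le\kappa'_j\le Nq^j$. So all the weights are nonnegative.

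Now let $N=3$. Here $\kappa'_2=3q^2$, $\kappa'_1=\frac32(q-2q^2)$ and $\kappa'_0=1-\kappa'_1/3>0$. Since $\kappa'_1+\kappa'_2/2=\frac32q\mu>0$, the following lemma suffices.

\begin{lemma}
For $N=3$ and arbitrary delivery, $\varepsilon_1\le2\varepsilon_2$.
\end{lemma}

\begin{IEEEproof}
Put $h_n=H(\XX_n|W_{[3]-n})$. Expanding the definitions and using the independence of the files gives
\[
\varepsilon(\{1,2\})+\varepsilon(\{1,3\})-\varepsilon(\{1\})=I(W_2;W_3|\XX_1)+h_1+h_2+h_3-I(W_2;W_3|X,W_1).
\]
Starting from $I(W_2;W_3|\XX_1)$, add $W_1$, $\XX_2$ and $\XX_3$ to the conditioning, in this order. By the chain rule, the three increases are at most
\begin{align*}
I(W_2;W_1|W_3,\XX_1)&\le I(W_1;W_2,W_3,\XX_1)=h_1,\\
I(W_2;\XX_2|W_3,W_1,\XX_1)&\le h_2,\\
I(W_3;\XX_3|W_2,W_1,\XX_1,\XX_2)&\le h_3.
\end{align*}
Hence $\varepsilon(\{1\})\le\varepsilon(\{1,2\})+\varepsilon(\{1,3\})$. Averaging over the labelings of the files proves the lemma.
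\end{IEEEproof}

\section{Converse Bound for One-Shot Delivery}\label{sec:one}
We keep the reductions of Section~\ref{sub:reduce} and prove~\eqref{eq:goal} with $\Gamma=\Gamma_1$. As in~\cite{ywsc}, we apply the acyclic bound to each transmitter separately. The difference is that we bias the order of the groups, so that a bit receives nearly the same weight whichever user sends it.

Let $W^{k,i}$ be the set of bits of $W_{d_k}$ outside $Z_k$ that are determined by $(Z_k,X_i)$. They all lie in $Z_i$, since a bit outside $Z_k\cup Z_i$ is independent of $(Z_k,X_i)$. Choose leaders different from $i$. For $n\notin D$,
\[
H(X_i|\Omega_D)\ge I(X_i;W_n|\Omega_D,Z_{\ell_n})+H(X_i|\Omega_{D+n}).
\]
Iterating along an ordering $\sigma$ gives
\begin{equation}\label{eq:acyclic}
R_i\ge\frac1F\sum_{j=1}^N\Big|W^{\ell_{\sigma_j},i}\setminus\bigcup_{j'<j}Z_{\ell_{\sigma_{j'}}}\Big|.
\end{equation}

Let $J_n$ be the position of $n$ in $\sigma$, and let $\E_\sigma$ denote the uniform average over orderings. Put $\psi(j)=\gamma\,(j-\frac{N+1}2)$, where $\gamma$ will depend only on $N$ and $M$. For $i\in G_m$, draw each $\ell_n$ uniformly from $G_n-i$, and draw $\sigma$ with probability $\frac1{N!}\big(1+\frac NK\psi(J_m)\big)$, all independently. This is a probability distribution for large $K$.

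Take $k\in G_n-i$ and $b\in W^{k,i}$. Since $i$ stores $b$, excluding $i$ multiplies the probability that $\ell_m$ does not store $b$ by $a_m/(a_m-1)$. If $m=n$, the probability that $\ell_n=k$ is multiplied by the same factor. So the pair $(k,b)$ is counted in~\eqref{eq:acyclic} with probability $\omega_m(b)/a_n$, where
\[
\omega_m(b)=\E_\sigma\bigg[\Big(1+\frac NK\psi(J_m)\Big)\Big(1+\frac{\mathbf 1\{J_m\le J_n\}}{a_m-1}\Big)\prod_{l:J_l<J_n}q_l(b)\bigg].
\]
Expanding the first two factors gives
\begin{equation}\label{eq:weight}
\omega_m(b)=\E_\sigma\prod_{l:J_l<J_n}q_l(b)+\frac NK\,\tau_{m,n}+\frac1K\,O\Big(\eta+\sum_l|q_l(b)-q|\Big),
\end{equation}
where
\[
\tau_{m,n}=\E_\sigma\big[q^{J_n-1}\big(\psi(J_m)+\mathbf 1\{J_m\le J_n\}\big)\big].
\]
For every $\gamma$, we have $\sum_m\tau_{m,n}=\E_\sigma[J_nq^{J_n-1}]=\Gamma_1/(Nq)$. Since $q^{j-1}$ is strictly decreasing in $j$, the number $\tau_{n,n}$ is a nonconstant affine function of $\gamma$, the same for all $n$. Choose $\gamma$ so that $\tau_{n,n}=\Gamma_1/(N^2q)$. By symmetry, all the $\tau_{m,n}$ then have this value.

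A bit $b$ of $W_n$ is missed by $a_nq_n(b)$ users of $G_n$, and each of them decodes it from some transmitter. Summing the averaged bound~\eqref{eq:acyclic} over $i$, and using~\eqref{eq:conc} and~\eqref{eq:weight}, we get
\[
R(\bd)\ge\frac1F\sum_{n=1}^N\sum_{b\in W_n}q_n(b)\min_m\omega_m(b)\ge\sum_{n=1}^N\E_\sigma C_{J_n}+\frac{\Gamma_1-O(\eta)}K.
\]
The sum on the right equals $C\ge\Rsl$. This proves Theorem~\ref{thm:one}.

\section{Numerical Evaluations and Conclusions}
Table~\ref{tab:values} lists the coefficient of $1/K$ in the average load in excess of $\Rsl$, evaluated from~\eqref{eq:gamma}. As $M\to0$, we have $\Gamma_1\to N(N+1)/2$ and $\Gamma_N\to N^2/2$. The new scheme then removes a fraction $1/(N+1)$ of the one-shot excess, which is the most that~\eqref{eq:compare} allows.

\begin{table}[t]
\centering
\caption{Coefficient of $1/K$ in the cost of removing the server}
\label{tab:values}
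\begin{tabular}{cc|ccc}
$N$&$M$&One-shot delivery&Linear delivery&Lower bound, any delivery\\\hline
2&1&1.000&0.875&0.875\\
3&1&2.444&2.082&2.082\\
4&1&4.406&3.838&3.834\\
4&2&1.625&1.534&1.528\\
8&1&17.516&16.203&16.203
\end{tabular}
\end{table}

For uncoded placement, uniform demands, and fixed library and cache sizes, we determined the leading term of the cost of removing the server under linear delivery, and showed that one-shot delivery cannot attain it. The saving is of order $1/K$ files, and the scheme needs very large files.

Three questions remain open. For $N\ge4$ and $\mu<(N-2)/(N-1)$, we have not excluded that nonlinear delivery lowers the coefficient within the narrow range between $\Gamma_N$ and $\Gamma_\infty$. Extending Lemma~\ref{lem:top} to arbitrary codes would exclude this. We have determined the worst-case coefficient only within a factor $(N+1)/N$, because our analysis of the scheme covers nearly balanced demands. Finally, our results do not give the exact load at finite $K$.

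\end{document}
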